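# Errors That Remain after Many Map Projections in the Weber Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Weber point computed on a map generally differs from the Weber point on the sphere. We ask how much of this error can be removed by solving the planar model on $k$ maps and combining the solutions by an arbitrary deterministic rule that has no other access to the data. Demand lies in a disk of radius $r\le 1/2$ on the unit sphere, and errors are measured in the worst case. Finitely many equirectangular maps fixed in advance are no better than no map at all. The best $k$ analytic maps fixed in advance leave an error of order $r^3/k$, up to a logarithmic factor. For maps with convex image, each chosen after the earlier solutions are known, the least error is $r\,(\Theta(r^2))^{2^k-1}$. For fixed $r$, therefore, $\log_2\log(1/\varepsilon)+O(1)$ such maps are necessary and sufficient for accuracy $\varepsilon$.

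**Key words**

map projection; Weber model; location error; lower bound; gnomonic projection

## 1. INTRODUCTION

The model of Weber (1909) places a facility so as to minimize a weighted sum of distances to demand points. Over a large region the distances should be measured along great circles, as in Drezner and Wesolowsky (1978), Litwhiler and Aly (1979) and Katz and Cooper (1980). When the planar model is solved on a map instead, the solution is displaced.

Ohsawa (1995) studied this displacement. He tabulated the planar Weber points of three data sets on eighteen equirectangular maps and found most of them south of the spherical Weber point. He also proved that a point solves the spherical model locally exactly when it solves the planar model on the orthographic map centered on it. These findings suggest two improvements. If the error is systematic, it might be corrected from a table of planar solutions. And since an exact map exists for every data set, it might be found after a few trials.

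Earlier bounds concern a single approximation. Milnor (1969) found the map of a spherical disk with the least distortion of distances, and Petrunin (2026) proved that disks are the worst convex regions of a given area. Mataigne, Absil and Miolane (2025) bounded the error in a median caused by replacing the Riemannian distance with a simpler one. Repeated projection has been used as an algorithm. Litwhiler and Aly (1979) recentered an azimuthal map for the Weber model, and Karney (2013) recentered the gnomonic map to intersect geodesics, reporting quadratic convergence. We know of no earlier lower bound for procedures that use several maps.

Our aim is to determine how far the two improvements can go. We consider deterministic procedures that see the data only through the planar Weber points on $k$ maps. For demand in a disk of radius $r\le1/2$, the worst-case errors are as follows.

| Maps allowed | Lower bound | Upper bound |
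|---|---|---|
| Fixed in advance, analytic, none showing all great circles as straight lines | $r$ | $r$ |
| Fixed in advance, analytic | $r^3/(10^4\,k\ln 2k)$ | $203\,r^3/k$ |
| Chosen successively, with convex image | $r\,(cr^2)^{2^k-1}$ | $r\,(\tfrac52r^2)^{2^k-1}$ |

Here $c>0$ is an absolute constant. The lower bound in the last row is the main result. It needs no smoothness, and it holds for data close to three equal weights on an equilateral triangle. Its proof follows the resisting oracle method of Nemirovsky and Yudin (1983), in which the data are built in response to the questions asked.

Section 2 sets out the models and the projections. Section 3 treats maps fixed in advance, and also shows that the southern tendency can be reversed. Section 4 treats maps chosen successively, and Section 5 concludes. The Properties are proved in the Appendix.

Points of the sphere are unit vectors in $\mathbb R^3$, and $d$ is the great circle distance. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

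## 2. WEBER MODELS, MAPS AND PROCEDURES

### Spherical Weber model

Let $D$ be the closed spherical disk with center $o$ and radius $r$, where $0<r\le1/2$. A *weighting* $\nu$ is a real function on $D$ with finite support. We put $\|\nu\|=\sum_x|\nu(x)|$ and write $[x]$ for a unit weight at $x$. A *data set* $\mu$ is a nonzero nonnegative weighting, and its support consists of the *demand points*. The spherical model is
$$\min_p\; g_\mu(p)=\sum_x\mu(x)\,d(p,x).$$

A point outside $D$ is never optimal, because reflection in a great circle separating it from $D$ brings it nearer to every point of $D$. Along a great circle, the second derivative of $d(\cdot,x)$ away from $x$ is $\cot d\,\sin^2\alpha$, where $\alpha$ is the angle between the circle and the direction to $x$. Hence $g_\mu$ is convex on $D$, and strictly convex unless the demand points lie on one great circle. We measure errors only on data sets with a unique minimizer. This is the *spherical Weber point* $m(\mu)$.

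For $p,x\in D$ with $p\ne x$, put
$$u_p(x)=\frac{p\times x}{|p\times x|},\qquad S_p(\nu)=\sum_{x\ne p}\nu(x)\,u_p(x).$$
The vector $u_p(x)$ is the direction from $p$ to $x$, turned through a right angle in the tangent plane. The usual optimality condition reads as follows.

**(s1)** A point $p\in D$ minimizes $g_\mu$ if and only if $|S_p(\mu)|\le\mu(p)$. It is the only minimizer if the inequality is strict.

Since $\big|a/|a|-b/|b|\big|\le2|a-b|/|a|$, and $\sin t\ge0.84t$ on $[0,1]$, we have
$$|u_p(x)-u_q(x)|\le\frac{3\,d(p,q)}{d(p,x)}\qquad(p,q\ne x).\tag{1}$$

### Planar Weber model

A *map* is any function $P:D\to\mathbb R^2$. A *planar Weber point* is a minimizer $y\in\mathbb R^2$ of $\sum_x\mu(x)|P(x)-y|$. It lies in the convex hull of $P(D)$.

A *direction field* at $y$ is a function $v$ from $D$ to the closed unit disk such that $v(x)=(P(x)-y)/|P(x)-y|$ whenever $P(x)\ne y$. Given $v$, put $L(\nu)=\sum_x\nu(x)v(x)$.

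**(p1)** The point $y$ is a planar Weber point of $\mu$ if and only if $L(\mu)=0$ for some direction field at $y$.

**(p2)** Suppose $\mu\ge0$, $y=P(z)$, and $w>|L(\mu)|$ for some direction field at $y$. Then $y$ is the only planar Weber point of $\mu+w[z]$.

Statement (p1) is the subgradient condition. Statement (p2) follows by summing the inequalities $|P(x)-y'|\ge|P(x)-y|-v(x)\cdot(y'-y)$.

### Procedures

A *$k$-map procedure* chooses maps $P_1,\dots,P_k$ and receives an exact planar Weber point $y_j$ on each. It then returns a point of the sphere, which may be any function of $y_1,\dots,y_k$. In a *fixed* procedure the maps are chosen in advance. In a *successive* procedure $P_j$ may be any function of $y_1,\dots,y_{j-1}$.

The *error* of a procedure is the supremum of the distance from the returned point to $m(\mu)$, over all data sets and all valid answers. If two data sets produce the same answers, the error is at least half the distance between their spherical Weber points.

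### Equirectangular and gnomonic projections

We call a map *analytic* if it is continuous and one-to-one on $D$ and real analytic in the interior. We call it *geodesic* if it sends each great circle arc in $D$ into a straight line.

The equirectangular projection with standard parallel $\theta\in[0,\pi/2)$ sends latitude $\phi$ and longitude $\lambda$ to $(\lambda\cos\theta,\phi)$. Whenever we use it, $D$ lies in the open Northern Hemisphere and misses the pole, and $\lambda$ is continuous on $D$.

**Property 1.** *An equirectangular image of $D$ is convex. A great circle arc in $D$ that is not on a meridian appears as the graph of a strictly concave function.*

The concavity was stated by Ohsawa (1995).

The gnomonic map centered on $q\in D$ is $G_q(x)=x/(q\cdot x)-q$, with values in the plane $q^\perp$. It is analytic and geodesic. Its image is a translated plane section of a convex cone, and so is convex. The last two upper bounds in the table come from the following estimate.

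**Property 2.** *Let $m=m(\mu)$ and $d(q,m)\le r$. If $G_q(z)$ is a planar Weber point on the map $G_q$, then*
$$d(z,m)\le\tfrac52\,r\,d(q,m)^2.$$

## 3. MAPS FIXED IN ADVANCE

### A three-point example

The Weber point of nearly collinear data is known to be unstable; see Durocher and Kirkpatrick (2009). We use this instability against many maps at once.

A *frame* is an orthonormal triple $(p,e,n)$ with $p$ interior to $D$ and $n=p\times e$. Its *chord* is the part of the great circle through $p$ in direction $e$ that is interior to $D$.

**Property 3.** *Let $P$ be analytic and not geodesic. For almost every frame the following holds. Given distinct points $a,b$ of its chord, the points $b'$ of the chord for which $P(a),P(b),P(b')$ are collinear form a discrete set.*

Let $a,b,b'$ lie in this order on a chord, and let $x$ be another point of $D$. For $\xi\in\mathbb R$, $\omega\in\{0,1\}$ and large $M$, consider
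$$\mu=(M+\xi)[a]+\tfrac M2[b]+\tfrac M2[b']+\omega[x].\tag{2}$$

**Property 4.** *Let $P$ be one-to-one. The following hold for all sufficiently large $M$.*

*(a) If $P(a),P(b),P(b')$ are not collinear, then $P(a)$ is the only planar Weber point.*

*(b) Suppose $P(b)$ lies between $P(a)$ and $P(b')$. Let $\beta_a$ and $\beta_b$ be the angles at $P(a)$ and $P(b)$ between the directions to $P(b')$ and to $P(x)$. The only planar Weber point is $P(a)$ if $\xi>\omega\cos\beta_a$, and is $P(b)$ if $\xi<\omega\cos\beta_b$.*

*(c) The rule in (b), with spherical angles, holds for the spherical Weber point.*

Given finitely many analytic maps that are not geodesic, Property 3 provides one chord, as near to $o$ as we please, that works for all of them. Take $a$ and $b$ near its opposite ends, and take $b'$ outside the exceptional sets. Put $\omega=0$ in (2). By Property 4, the spherical Weber point is $a$ for $\xi=1$ and $b$ for $\xi=-1$. Every map gives the image of $a$ in both cases. This proves the following proposition.

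**Proposition 1.** *Let $P_1,\dots,P_k$ be analytic maps, none of them geodesic, and let $\varepsilon>0$. There are two data sets on three demand points that have the same unique planar Weber point on each $P_j$, and whose spherical Weber points are more than $2r-\varepsilon$ apart. Every fixed procedure using these maps therefore has error at least $r$.*

Returning $o$ without consulting any map already has error $r$. In particular, no correction formula applied to a table of eighteen equirectangular solutions improves on this in the worst case.

### Reversal of the southern tendency

Fix $\theta_0<\pi/2$. Take a diameter of $D$ that is nearly, but not exactly, on a meridian. Place $a$ near its northern end and $b$ near its southern end, and put $\omega=0$ and $\xi=-1$. By Property 1, the images of $a,b,b'$ are not collinear for any $\theta$. By compactness, one value of $M$ gives the strict inequality of (p2) at $a$ for all $\theta\in[0,\theta_0]$. On all these maps the planar Weber point lies almost $2r$ *north* of the spherical one.

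We can also arrange that the spherical Weber point is not a demand point. Split the weight at $b$ equally between two nearby points that are mirror images in the diameter. The strict inequalities at $a$ persist. The spherical Weber point stays near $b$ by continuity, and stays on the diameter by symmetry.

Ohsawa (1995) argued that south is a descent direction when the standard parallel passes through the spherical Weber point. With $\theta_0$ above all latitudes of $D$, our example covers that case. So the statement about descent cannot be strengthened to say that the planar Weber point lies to the south.

### Arbitrary analytic maps

Geodesic maps escape Proposition 1, but they distort right angles. Let $U$ be the open disk of radius $r/2$ about $o$.

**Property 5.** *Let $P$ be analytic and geodesic.*

*(a) There is a linear map $W:\mathbb R^3\to\mathbb R^2$ of operator norm one such that $P(x)-P(p)$ is a positive multiple of $Wu_p(x)$ for all distinct interior points $p,x$.*

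*(b) Let $0<\tau\le1$ and $\delta=\frac\tau2\sin^2\frac r4$. For a uniformly random frame with $p\in U$, the probability that $|We\cdot Wn|\le\delta$ is at most $2\tau(1+\ln\frac1\tau)$.*

**Proposition 2.** *Let $k\ge1$. Every fixed procedure using $k$ analytic maps has error at least $r^3/(10^4\,k\ln2k)$, even on data sets with four demand points. Some fixed procedure using at most $k$ gnomonic maps has error at most $203\,r^3/k$.*

*Proof.* Put $\tau=1/(20k\ln2k)$. Then
$$2k\tau\Big(1+\ln\frac1\tau\Big)\le\frac{\ln10+2\ln2k}{10\ln2k}<1 .$$
So there is a frame with $p\in U$ that satisfies Property 3 for each non-geodesic map, and satisfies $|We\cdot Wn|>\delta$ for each geodesic map. Put $\ell=\delta r/7$ and
$$a=p,\qquad b=p\cos\ell+e\sin\ell,\qquad x=p\cos\tfrac r2+n\sin\tfrac r2 .$$
Choose $b'$ beyond $b$ and outside the exceptional sets of Property 3.

We have $u_a(b')=u_b(b')=n$ and $u_a(x)=-e$. The vector $b\times x$ is the sum of $-e\cos\ell\sin\frac r2$ and a vector of length $\sin\ell$ orthogonal to $e$. Hence
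$$|u_b(x)+e|\le\frac{\tan\ell}{\sin(r/2)}\le\frac\delta3 .$$

Apply Property 4 to the two data sets (2) with $\omega=1$ and $\xi=\pm\delta/2$. On the sphere, $\cos\beta_a=0$ and $\cos\beta_b\ge-\delta/3$. The two spherical Weber points are therefore $a$ and $b$. Each map, however, gives the same answer for both data sets:

- A non-geodesic map gives $P(a)$.
- A geodesic map with $We\cdot Wn>\delta$ has $\cos\beta_a=-We\cdot Wn/(|We||Wn|)<-\delta$, and gives $P(a)$.
- A geodesic map with $We\cdot Wn<-\delta$ has $Wn\cdot Wu_b(x)\ge2\delta/3$. Thus $\cos\beta_b\ge2\delta/3$, and it gives $P(b)$.

The error is at least $\ell/2=\delta r/14$. Since $\delta\ge\tau r^2/33$, the lower bound follows.

For the upper bound with $k\le80$, use $G_o$ alone and apply Property 2. For $k\ge81$, put $h=3r/\sqrt k\le r/3$. Take a maximal set of centers in $D$, containing $o$, with mutual distances at least $h$. By comparison of areas there are at most $((2r+h)/h)^2\le k$ centers. Use the map $G_q$ for each center $q$, and write the answer as $G_q(z(q))$.

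Put $q_0=o$, and let $q_{i+1}$ be a center nearest to $z(q_i)$. This uses only the answers already received. By Property 2 and induction, the distances $t_i=d(q_i,m(\mu))$ satisfy
$$t_{i+1}\le\tfrac58t_i+h\le r .$$
Thus $t_i\le(5/8)^ir+8h/3\le3h$ for some $i$ depending only on $k$. Return $z(q_i)$. Its error is at most $\frac52r(3h)^2\le203r^3/k$. □

## 4. MAPS CHOSEN SUCCESSIVELY

By (p2), a small weight placed at a planar Weber point keeps that answer valid under small changes of the data. We shall freeze each answer in this way, while leaving the spherical Weber point room to move.

### Well-spread data

Fix three equally spaced *base points* $x_1,x_2,x_3$ on the boundary $\partial D$, and put $\mu_0=[x_1]+[x_2]+[x_3]$. Let $B$ be the closed disk of radius $r/10$ about $o$. For $p\in B$, define the seminorm
$$N_p(\nu)=\big\|\nu|_{\operatorname{int}D}\big\|+\big|S_p(\nu|_{\partial D})\big| .$$
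Clearly $N_p(\nu)\le\|\nu\|$. By (1),
$$N_q(\nu)\le N_p(\nu)+4\|\nu\|\,d(p,q)/r\qquad(p,q\in B).\tag{3}$$

**Property 6.** *There is an absolute constant $\eta_0\in(0,1/100]$ for which the following hold.*

*(a) For $p\in B$, the angle between any two of the $u_p(x_i)$ lies between $85^\circ$ and $155^\circ$. Hence each tangent vector $s$ at $p$ equals $S_p(\kappa)$ for some weighting $\kappa$ of the base points with $\|\kappa\|\le C|s|$.*

*(b) A data set with $\|\mu-\mu_0\|\le\eta_0$ has a unique spherical Weber point, which lies within $r/20$ of $o$.*

*(c) If $\mu$ and $\mu+\nu$ are such data sets, and $m=m(\mu)$ is not a demand point of $\mu$, then $d(m,m(\mu+\nu))\le CrN_m(\nu)$.*

### Distortion of directions

Let $p\in B$, and let $v$ be a direction field at a point $y$. If $y\notin P(\partial D)$, put
$$\Delta(p,v)=\min_O\ \sup_{x\in\partial D}|v(x)-Ou_p(x)|,$$
where $O$ runs over the linear isometries from the tangent plane at $p$ to $\mathbb R^2$. If $y\in P(\partial D)$, put $\Delta(p,v)=2$. In both cases $\Delta(p,v)\le2$ and
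$$|L(\nu)|\le N_p(\nu)+\Delta(p,v)\,\|\nu\| .\tag{4}$$

The spherical excess prevents a map from being accurate at three neighboring points.

**Property 7.** *Let $p_1,p_2,p_3\in B$ form an equilateral triangle of side $h$. Let $v_1,v_2,v_3$ be direction fields of one map at any three points of the plane. Then $\Delta(p_l,v_l)\ge h^2/36$ for some $l$.*

Distortion in turn yields a change of the data that affects the spherical model but leaves the planar solution in place. Call a weighting *allowed* if it is nonnegative outside the base points.

**Property 8.** *Let $p\in B$, and let $v$ be a direction field at $y\notin P(\partial D)$. There is an allowed weighting $\nu$, supported on the base points and at most one other point of $\partial D$, such that*
$$\|\nu\|=1,\qquad L(\nu)=0,\qquad|S_p(\nu)|\ge c\,\Delta(p,v).$$

### The effect of one more map

A *state* is a quadruple $(\mu,\eta,\sigma,K)$, where $\mu$ is a data set, $0<\sigma\le\eta$ and $K\ge3$. With $m=m(\mu)$, it must satisfy two conditions.

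**(a1)** $\|\mu-\mu_0\|+\eta\le\eta_0$.

**(a2)** Every demand point $x$ has $d(m,x)\ge\sigma r$, and $\sum_x\mu(x)/d(m,x)\le K/r$.

The *class* of the state is
$$\{\mu+\nu:\ \nu\text{ allowed},\ \|\nu\|\le\eta,\ N_m(\nu)\le\sigma\}.$$
By (a1), its members are data sets to which Property 6(b) applies.

The number $\sigma$ measures the remaining uncertainty about the location, and $\eta$ that about the weights. An accurate map reduces $\sigma$. A badly distorted map can be useful too, because it may reveal the weights and so reduce $\eta$. The next property controls both effects through the product $\eta\sigma$.

**Property 9.** *There is an absolute constant $c_0\in(0,1)$ such that the following hold for every state, with $\gamma=c_0/K$.*

*(a) Its class contains two data sets, with the same demand points as $\mu$, whose spherical Weber points are $\gamma\sigma r$ apart.*

*(b) Let $P$ have convex image. There is a state $(\mu^+,\eta^+,\sigma^+,3K)$ whose class is contained in the given class, and all members of the new class have the same unique planar Weber point on $P$. Moreover, $\mu^+$ has at most two more demand points than $\mu$, and*
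$$\eta^+\sigma^+\ge\gamma^9r^2(\eta\sigma)^2 .$$

**Proposition 3.** *There is an absolute constant $c>0$ such that, for every $k\ge1$, every successive procedure using $k$ maps with convex image has error at least*
$$r\,(cr^2)^{2^k-1}.$$
*This holds even on data sets with at most $2k+3$ demand points and $\|\mu-\mu_0\|\le1/100$. Some successive procedure using $k$ gnomonic maps has error at most $r\,(\frac52r^2)^{2^k-1}$.*

*Proof.* Start from the state $(\mu_0,\eta_0,\eta_0,3)$. Suppose all members of the $j$-th class give the same first $j$ answers. The procedure then chooses the same map $P_{j+1}$ for all of them, and Property 9(b) gives the next state.

At the $j$-th state we have $\gamma_j=c_03^{-j-1}$. The numbers $\Psi_j=r^2\eta_j\sigma_j$ satisfy $\Psi_{j+1}\ge\gamma_j^9\Psi_j^2$. Hence
$$\Psi_k\ge(c_1r^2)^{2^k},\qquad c_1=\eta_0^2\prod_{j\ge0}\gamma_j^{\,9/2^{j+1}}>0 .$$
By Property 9(a), the error is at least
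$$\tfrac12\gamma_k\sigma_kr\ \ge\ \frac{\gamma_k\Psi_k}{2r}\ \ge\ r\Big(\frac{c_0c_1^2}{18}\,r^2\Big)^{2^k-1}.$$

For the upper bound, put $q_0=o$, and let $G_{q_j}(q_{j+1})$ be the answer on the map $G_{q_j}$. Return $q_k$. By Property 2 and induction, $t_j=d(q_j,m(\mu))$ satisfies $t_0\le r$ and $t_{j+1}\le\frac52rt_j^2\le r$. This gives the stated bound. □

For $r\le1/2$, both $\ln(1/cr^2)$ and $\ln(2/5r^2)$ are within constant factors of $\ln(1/r)$. So the least number of successive maps with convex image that guarantees an accuracy $\varepsilon<r$ is
$$\log_2\Big(1+\frac{\ln(r/\varepsilon)}{\ln(1/r)}\Big)+O(1),$$
with an absolute constant in the $O(1)$ term. As an illustration, $r=0.3$ is about 1,900 km on the earth. The upper bounds for one to four maps are then about 430 km, 22 km, 56 m and 0.4 mm.

## 5. CONCLUSIONS

We have examined what planar Weber points can reveal about the spherical Weber point, for demand in a disk of radius at most $1/2$. First, a fixed finite table of equirectangular solutions gives no worst-case improvement over the center of the disk. Secondly, the best fixed analytic maps reduce the error only at a rate of about $1/k$. Thirdly, among successive procedures whose maps have convex image, recentering the gnomonic projection is optimal up to a bounded number of maps. No such procedure is exact after a prescribed number of maps, although each data set has a map on which the error vanishes.

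A factor of order $\ln 2k$ remains between the two bounds of Proposition 2. We also do not know whether the lower bound of Proposition 3 holds without convexity of the image, that is, when a planar Weber point may fall outside the mapped region.

## APPENDIX

### Proof of Property 1

Consider a unit-speed curve with geodesic curvature $\kappa$ and heading $\psi$, measured counterclockwise from east. Then
$$\phi'=\sin\psi,\qquad\lambda'=\frac{\cos\psi}{\cos\phi},\qquad\psi'=\kappa-\tan\phi\cos\psi .$$
The curvature of its image has the sign of
$$(\lambda'\phi''-\phi'\lambda'')\cos\phi=\kappa-\tan\phi\cos\psi\,(1+\sin^2\psi).\tag{5}$$
On a great circle arc traversed eastward, $\kappa=0$ and $\cos\psi>0$, so (5) is negative.

On $\partial D$, traversed counterclockwise, $\kappa=\cot r$. The sine of the latitude of $o$ equals $\sin\phi\cos r+\cos\phi\cos\psi\sin r$. This is less than $\cos r$, because the pole is outside $D$. Hence
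$$\tan r\tan\phi\cos\psi<\frac{\sin\phi}{1+\sin\phi}<\frac12,$$
and (5) is positive. A simple closed curve of positive curvature bounds a convex region. □

### Proof of Property 2

Put $\delta=d(q,m)$, and suppose $z\ne m$. Choose Cartesian coordinates with $G_q(m)=0$ and $G_q(z)=te_1$, where $t>0$. The gnomonic map does not shorten distances, so $d(z,m)\le t$.

At $m$ the map stretches by $\sec^2\delta$ radially and by $\sec\delta$ transversally. The spherical inner product at $m$ is therefore represented, up to scale, by a symmetric matrix $H$ with eigenvalues $\cos\delta$ and $\sec\delta$.

For a demand point $x$, write $X=(X_1,X_2)=G_q(x)$. Let $\alpha(x)$ be the spherical angle at $m$ between $z$ and $x$, with $\alpha(m)=\pi$. Let $\beta(x)$ be the angle between $e_1$ and $X-te_1$, with $\beta(z)=0$. Since $G_q$ is geodesic and $\det H=1$, for $X_2\ne0$ we have
$$\cot\alpha=\frac{e_1\cdot HX}{|X_2|},\qquad\cot\beta=\frac{X_1-t}{|X_2|}.$$

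Optimality at $m$ in the direction of $z$, and at $te_1$ in the direction $-e_1$, gives
$$\sum_x\mu(x)\cos\alpha(x)\ \le\ 0\ \le\ \sum_x\mu(x)\cos\beta(x).\tag{6}$$
On the axis $X_2=0$, the difference $\cos\beta-\cos\alpha$ equals $-2$ for $0<X_1<t$, and equals $0$ elsewhere.

If all demand points were on the axis, (6) would exclude any with $0<X_1<t$, and both sums would vanish. Then $g_\mu$ would be constant between $m$ and $z$, contrary to uniqueness. So there are demand points off the axis, and by (6) one of them has $\cos\beta\ge\cos\alpha$. For this point $\cot\beta\ge\cot\alpha$, which gives
$$t\le e_1\cdot(I-H)X\le(\sec\delta-1)(\tan2r+\tan r).$$
For $\delta\le r\le1/2$, the right side is at most $0.56\,\delta^2\cdot4.21\,r\le\frac52r\delta^2$. □

### Proof of Property 3

For a frame, put $\Gamma(t)=P(p\cos t+e\sin t)$. The function $\det(\Gamma'(0),\Gamma''(0))$ is analytic on the connected manifold of frames.

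Suppose it vanishes identically. The image of each chord is then straight on an interval where $\Gamma'\ne0$, and hence straight throughout by analyticity. This would make $P$ geodesic.

The function is therefore nonzero for almost every frame. For such a frame the image of the chord does not lie in a line. So $\det(P(b)-P(a),P(b')-P(a))$ is an analytic function of $b'$ that is not identically zero, and its zeros are isolated. □

### Proof of Property 4

In case (a), the unit vectors from $P(a)$ toward $P(b)$ and $P(b')$ differ. Their mean has some length $\rho<1$. The resultant of the other weights at $P(a)$ has length at most $\rho M+1$, which is less than $M+\xi$ for large $M$.

In case (b), as $M\to\infty$, the resultants of the other weights at $P(a)$ and $P(b)$ have lengths
$$M+\omega\cos\beta_a+o(1)\qquad\text{and}\qquad\tfrac M2+\xi-\omega\cos\beta_b+o(1).$$
The weights at these two points are $M+\xi$ and $M/2$. Statements (a) and (b) now follow from (p2). The same calculation with (s1) gives (c). □

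### Proof of Property 5

(a) We use the local fundamental theorem of projective geometry; see Shiffman (1995). It concerns a continuous one-to-one map from a connected open subset of the real projective plane into that plane. If the map sends collinear points to collinear points, it is the restriction of a projective transformation.

Thus, in the interior of $D$, we have $(P(p),1)=Tp/(Tp)_3$ for an invertible matrix $T$, and $(Tp)_3$ has constant sign. It follows that $(P(p),1)\times(P(x),1)$ is a positive multiple of
$$Tp\times Tx=(\det T)\,T^{-\top}(p\times x).$$
The first two coordinates of $(P(p),1)\times(P(x),1)$ form the vector $P(x)-P(p)$, turned through a right angle. Turning back and normalizing gives $W$.

(b) The quadratic form $|Ww|^2$ has eigenvalues $1,\zeta,0$, where $0\le\zeta\le1$. In an orthonormal basis of eigenvectors, define the unit vectors $s_\pm=(\sqrt{1-\zeta},0,\pm\sqrt\zeta)$. Then
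$$|Ww|^2=\zeta|w|^2+(s_+\cdot w)(s_-\cdot w),$$
the decomposition familiar from the optics of biaxial crystals. If $e$ has angle $\psi$ in the tangent plane at $p$, polarization gives
$$We\cdot Wn=\tfrac12\,|s_+\times p|\,|s_-\times p|\,\sin(\psi_0-2\psi),$$
where $\psi_0$ does not depend on $e$.

For a uniform angle, $|\sin|\le t$ has probability at most $t$. Given $p$, the probability in question is therefore at most
$$\sum_\pm\min\big(1,\ 2\delta/|s_\pm\times p|^2\big).$$
For a unit vector $s$, the set where $|s\times p|^2\le t$ has area at most $4\pi t$. The area of $U$ is $4\pi\sin^2\frac r4=8\pi\delta/\tau$. Hence each of the two terms has mean over $U$ at most
$$\int_0^1\min(1,\tau/t)\,dt=\tau\Big(1+\ln\frac1\tau\Big).\qquad\square$$

### Proof of Property 6

By (1), $|u_p(x_i)-u_o(x_i)|\le0.3$. These two vectors thus make an angle below $17.5^\circ$. Since the $u_o(x_i)$ are $120^\circ$ apart, (a) follows.

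By (a), any tangent direction at $p\in B$ makes an angle of at least $12.5^\circ$ with the great circle from $p$ to $x_1$ or with that from $p$ to $x_2$. Hence $d(\cdot,x_1)+d(\cdot,x_2)$ has second derivative at least $c/r$ along arcs in $B$.

Let $\mu'$ be a data set whose base weights are at least $1/2$. Suppose all one-sided directional derivatives of $g_{\mu'}$ at $p\in B$ are at least $-s$. The remaining terms of $g_{\mu'}$ are convex, so
$$g_{\mu'}(q)\ge g_{\mu'}(p)-s\,d(p,q)+c_2\,d(p,q)^2/r\qquad(q\in B),\tag{7}$$
where $c_2>0$ is absolute.

Choose $\eta_0\le1/100$ with $\eta_0<c_2/20$. For (b), take $\mu'=\mu$, $p=o$ and $s=\eta_0$. By (7), $g_\mu$ exceeds $g_\mu(o)$ on the circle of radius $r/20$ about $o$. By convexity its minimizers lie inside that circle, where it is strictly convex.

For (c), the gradient of $g_\mu$ vanishes at $m$. Apply (7) with $\mu'=\mu+\nu$, $p=m$, $s=N_m(\nu)$ and $q=m(\mu+\nu)$. □

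### Proof of Property 7

Let $E$ be the spherical excess of the triangle. L'Huilier's formula reads
$$\tan^2\frac E4=\tan\frac{3h}4\,\tan^3\frac h4 .$$
Since $h\le0.1$, this gives $h^2/3\le E\le h^2$.

Suppose $\Delta=\max_l\Delta(p_l,v_l)<h^2/36$. Then the point $y_l$ at which $v_l$ is taken is not in $P(\partial D)$. Let $O_l$ attain the minimum defining $\Delta(p_l,v_l)$. For $x\in\partial D$, the unit vectors $v_l(x)$ and $O_lu_{p_l}(x)$ make an angle of at most $2\Delta$.

Read indices modulo 3. Extend the side $p_lp_{l+1}$ to meet $\partial D$ at $a_l$, behind $p_l$, and at $b_l$, beyond $p_{l+1}$. Put $e_l=P(b_l)-P(a_l)$.

For $j=l$ and $j=l+1$, we have $u_{p_j}(a_l)=-u_{p_j}(b_l)$. Also
$$e_l=(P(b_l)-y_j)+(y_j-P(a_l))$$
is a positive combination of $v_j(b_l)$ and $-v_j(a_l)$. Hence $e_l$ is nonzero, and it makes an angle of at most $2\Delta$ with $O_ju_{p_j}(b_l)$.

The angle between $u_{p_{l+1}}(b_l)$ and $u_{p_{l+1}}(b_{l+1})$ is the exterior angle $(2\pi-E)/3$ of the triangle. The angle between $e_l$ and $e_{l+1}$ is therefore within $4\Delta$ of this value. In particular it is obtuse.

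If three plane vectors make pairwise obtuse angles, these angles add up to $2\pi$. So $2\pi\le2\pi-E+12\Delta$. This gives $\Delta\ge h^2/36$, a contradiction. □

### Proof of Property 8

Consider the allowed weightings with the stated kind of support that satisfy $\|\nu\|=1$ and $L(\nu)=0$. Let $s$ be the supremum of $|S_p(\nu)|$ over them. It suffices to show that $\Delta(p,v)\le Cs$. Since $\Delta(p,v)\le2$, we may assume that $s$ is below a small absolute constant.

Write $u_i=u_p(x_i)$ and $v_i=v(x_i)$. All six are unit vectors. Choose numbers $\kappa_i$ with $\sum\kappa_iv_i=0$ and $\sum|\kappa_i|=1$. They define one of the weightings considered, so $|\sum\kappa_iu_i|\le s$.

By Property 6(a), $|\kappa_2|+|\kappa_3|\le C(|\kappa_1|+s)$. Hence $|\kappa_1|\ge c$, and likewise $|\kappa_2|\ge c$.

Now $|\kappa_1v_1+\kappa_2v_2|=|\kappa_3|$, while $|\kappa_1u_1+\kappa_2u_2|$ is within $s$ of $|\kappa_3|$. Squaring and subtracting gives
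$$|v_1\cdot v_2-u_1\cdot u_2|\le Cs .$$
The angle between $u_1$ and $u_2$ is bounded away from $0$ and $\pi$. So the angle between $v_1$ and $v_2$ differs from it by at most $Cs$. There is thus an isometry $O$ with $Ou_1=v_1$ and $|Ou_2-v_2|\le Cs$.

For any $x\in\partial D$, we can write $v(x)=t_1v_1+t_2v_2$ with $|t_1|,|t_2|\le C$. The weighting $[x]-t_1[x_1]-t_2[x_2]$ is allowed, has norm at most $C$, and is annihilated by $L$. Hence $|u_p(x)-t_1u_1-t_2u_2|\le Cs$. Applying $O$ gives $|Ou_p(x)-v(x)|\le Cs$. □

### Proof of Property 9

The constants $C$ below do not depend on $c_0$. We take $c_0$ small enough for the finitely many inequalities that require it. Recall that $\gamma\le c_0$ and $\sigma\le\eta\le1/100$.

*Step 1: three candidate locations.* Take an equilateral triangle $p_1,p_2,p_3$ with $p_1=m$ and side $h=\gamma\sigma r$. Its vertices lie in $B$, and by (a2) they are not demand points. Since $S_m(\mu)=0$, (1) and (a2) give
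$$|S_{p_l}(\mu)|\le3hK/r=3c_0\sigma .$$
By Property 6(a), there are weightings $\kappa_l$ of the base points with
$$\|\kappa_l\|\le Cc_0\sigma,\qquad S_{p_l}(\mu+\kappa_l)=0 .$$
So $\mu+\kappa_l$ belongs to the class and has spherical Weber point $p_l$. This proves (a).

For each $l$, use (p1) to choose a planar Weber point $y_l$ of $\mu+\kappa_l$ and a direction field $v_l$ with zero resultant. By Property 7, some $l$ has
$$\Delta:=\Delta(p_l,v_l)\ge\gamma^2\sigma^2r^2/36 .\tag{8}$$
Fix this $l$ and drop the index. Then $L(\mu+\kappa)=0$.

Since $P(D)$ is convex, $y=P(z)$ for some $z\in D$. Choose $z\in\partial D$ if this is possible. Put
$$F=\min(\sigma,\eta\Delta).$$

*Step 2: moving the spherical Weber point away from $z$.* If $d(p,z)\ge\gamma^2Fr$, put $\nu'=0$. Otherwise $z$ is an interior point, so $y\notin P(\partial D)$. In this second case, let $\nu'$ be the positive multiple of the weighting in Property 8 that has $|S_p(\nu')|=\gamma F$. In both cases
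$$L(\nu')=0,\qquad N_p(\nu')\le\gamma F,\qquad\|\nu'\|\le C\gamma F/\Delta\le C\gamma\eta .$$

Put $\mu'=\mu+\kappa+\nu'$. Then $L(\mu')=0$ and $\|\mu'-\mu\|\le\eta$. By Property 6(c), the point $m'=m(\mu')$ satisfies $d(p,m')\le C\gamma Fr$.

Let $q$ be any point within $\sigma r/2$ of $m$. Then $q\in B$. The difference $\mu'-\mu$ is supported on $\partial D$. So (a2) shows that $q$ is not a demand point of $\mu'$, and that
$$\sum_x\frac{\mu'(x)}{d(q,x)}\le\frac{2K+1}{r}.\tag{9}$$
This applies to both $p$ and $m'$. In the second case, (1) and (9) give
$$\gamma F=|S_p(\mu')-S_{m'}(\mu')|\le7K\,d(p,m')/r .$$
Thus $d(p,m')\ge\gamma^2Fr/(7c_0)\ge2\gamma^2Fr$. In the first case $m'=p$. So in both cases
$$d(m',z)\ge\gamma^2Fr .$$

*Step 3: the new state.* Put
$$w=\gamma^3F,\qquad\mu^+=\mu'+w[z],\qquad\sigma^+=\frac w6,\qquad\eta^+=\frac w{3\Delta}.$$
At most two demand points have been added to $\mu$. We have $\sigma^+\le\eta^+\le\gamma^3\eta$ and $\sigma^+\le\gamma^3\sigma$. Moreover
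$$\|\mu^+-\mu\|+\eta^+\le\|\kappa\|+\|\nu'\|+w+\eta^+\le Cc_0\eta\le\eta,\tag{10}$$
which gives (a1).

By Property 6(c), the point $m^+=m(\mu^+)$ is within $C\gamma^3Fr$ of $m'$. Therefore
$$d(m^+,z)\ge\tfrac12\gamma^2Fr,\qquad d(p,m^+)\le C\gamma Fr,\qquad d(m,m^+)\le C\gamma\sigma r\le\tfrac12\sigma r.\tag{11}$$
It follows that every demand point of $\mu^+$ is at least $\sigma^+r$ from $m^+$. By (9) and (11),
$$\sum_x\frac{\mu^+(x)}{d(m^+,x)}\le\frac{2K+1+2\gamma}{r}\le\frac{3K}r .$$
This gives (a2). Finally, (8) and $\Delta\le2$ give
$$\eta^+\sigma^+=\frac{\gamma^6}{18}\min\Big(\frac{\sigma^2}\Delta,\ \eta^2\Delta\Big)\ge\frac{\gamma^8r^2(\eta\sigma)^2}{648}\ge\gamma^9r^2(\eta\sigma)^2 .$$

*Step 4: the new class.* Let $\nu$ be allowed, with $\|\nu\|\le\eta^+$ and $N_{m^+}(\nu)\le\sigma^+$. The total change $\kappa+\nu'+w[z]+\nu$ is allowed, and by (10) its norm is at most $\eta$. By (3) and (11), its seminorm $N_m$ is at most
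$$\|\kappa\|+\Big(\gamma F+\frac{4\|\nu'\|h}r\Big)+w+\Big(\sigma^++\frac{4\eta^+d(m,m^+)}r\Big)\le Cc_0\sigma\le\sigma .$$
So $\mu^++\nu$ belongs to the old class.

By (11), $4d(p,m^+)/r\le C\gamma F\le\Delta$. Hence (3) and (4) give
$$|L(\mu'+\nu)|=|L(\nu)|\le\sigma^++2\Delta\eta^+=\tfrac56w<w .$$
The weighting $\mu'+\nu$ is nonnegative, because it differs from $\mu$ by an allowed weighting of norm at most $\eta$. By (p2), $y$ is the only planar Weber point of $\mu'+\nu+w[z]=\mu^++\nu$. □
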